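# Maximum Norms of the Successive Overrelaxation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum norm of the red-black successive overrelaxation method is studied for symmetric systems of order at most $N$, with constant diagonal, whose Jacobi matrix has maximum norm at most $\mu<1$. Let $\varepsilon$ be the required error reduction. Suppose that $\mu\to1$, $\varepsilon\to0$, and $\log K\ll\log N\ll K$, where $K=\log(1/\varepsilon)/(1-\mu)$. With a Gauss–Seidel first half-sweep and one fixed parameter below Young's, the method is then asymptotically optimal, in the worst case, among all local methods, including diagonally preconditioned Krylov methods. The number of half-sweeps is asymptotic to the geometric mean of $\log(1/\varepsilon)$ and $\log(N/\varepsilon)$, divided by $(2-2\mu)^{1/2}$. Young's parameter and the Chebyshev method require the arithmetic mean. For the five-point Laplacian on a square with mesh size $1/n$, and the same start, halving every error takes order $n(\log n)^{1/2}$ sweeps with the best fixed parameter and order $n\log n$ with Young's.

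## 1. Introduction

The error of the successive overrelaxation (SOR) method after a given number of iterations is governed by a norm of the iterative matrix. Formulas for such norms at Young's optimum parameter go back to Sheldon [12] and Golub and Varga [3] (see also Young [16]). Kincaid [7] obtained them for all smaller parameters, and his tables show that the best parameter for $m$ iterations depends both on $m$ and on the norm. The Euclidean minimization problem was taken up by Hadjidimos and Neumann [6].

These norms all come from inner products. Accuracy in every component is measured by the maximum norm, about which less is known. Vigna [14] gives one-step contraction estimates in a weighted maximum norm, but they do not show the square-root gain of overrelaxation. Goyal and Grand-Clément [5] obtain that gain as an asymptotic rate for reversible Markov chains, and show that it can fail over a finite number of steps without reversibility. Here we ask how many iterations are needed in the maximum norm, which parameter should be used, and whether another local method can do better.

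Let the real system be $Ax=f$, with

$$A=\begin{bmatrix}D_1&H\\H^T&D_2\end{bmatrix},\tag{1.1}$$

where $D=\operatorname{diag}(D_1,D_2)$ is diagonal with positive entries $d_i$. The Jacobi matrix is

$$B=I-D^{-1}A=\begin{bmatrix}0&F\\G&0\end{bmatrix}.\tag{1.2}$$

For $0<\mu<1$ and $N>1$, let $\mathcal A(\mu,N)$ be the class of matrices (1.1) such that

$$\|B\|_\infty\le\mu,\qquad \sum_i d_i\le N\min_i d_i.\tag{1.3}$$

When the diagonal is constant, the second condition says that the order is at most $N$.

Our main results, Theorems 5.1–5.3, determine the number of iterations needed on this class and show that SOR with a fixed parameter attains it. For fixed $\mu$, the number is found to within an additive logarithm, provided that $N$ lies between a quadratic and an exponential function of that number. For $\mu\to1$, we obtain the geometric mean law under the conditions stated in the abstract. In that range, Young's parameter and the Chebyshev method can be slower by an unbounded factor. Section 6 shows that Young's parameter loses an unbounded factor even for the model problem.

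Several ingredients are known. The limiting case $\beta=0$ of Lemma 3.1 is the sector theorem of Liskevich and Perelmuter [9], extended beyond positive semigroups by Kriegler [8]. Lower bounds based on the finite speed of propagation are classical; see Rüde [10] for a recent discussion. The relation between two-step iterations and trees appears in Berthier, Bach, and Gaillard [1], and trees are also extremal in the entropy inequalities of Gouëzel, Mathéus, and Maucourant [4]. Finally, truncating the Chebyshev expansion of $z^t$, as in Carne [2] and Sachdeva and Vishnoi [11], already gives some polynomial method whose count has the order of the geometric mean. The resulting bound is asymptotically too large by a factor between $\sqrt2$ and $2$, and it does not apply to SOR. The norm estimates of Section 3, the sharp counts, and the optimality of SOR appear to be new.

Throughout, $C$ and $c$ denote positive absolute constants.

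## 2. Successive Overrelaxation Method

With $g=D^{-1}f$, one iteration consists of the two half-sweeps

$$\begin{aligned}x_1^{(m+1)}&=\omega(Fx_2^{(m)}+g_1)+(1-\omega)x_1^{(m)},\\ x_2^{(m+1)}&=\omega(Gx_1^{(m+1)}+g_2)+(1-\omega)x_2^{(m)}.\end{aligned}\tag{2.1}$$

After $m$ iterations, the error has been multiplied by $\mathcal L_\omega^m$. If the very first half-sweep uses $\omega=1$, a start of the kind studied in [12] and [3], we denote the corresponding matrix by $\mathcal M_{\omega,m}$.

Define polynomials by

$$s_0=1,\qquad s_1=z,\qquad s_{k+1}=\omega zs_k+(1-\omega)s_{k-1}.$$

By induction, the first block row of $\mathcal M_{\omega,m}$ is that of $s_{2m-1}(B)$, and the second is that of $s_{2m}(B)$. The same holds for $\mathcal L_\omega^m$ with the polynomials $\tilde s_k$ that satisfy this recurrence and start from $\tilde s_0=1$, $\tilde s_1=\omega z+1-\omega$.

For $1<\omega<2$, write $\omega=1+e^{-2\alpha}$ and $y=z\cosh\alpha$. In terms of the Chebyshev polynomials,

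$$\begin{aligned}s_k(z)&=e^{-\alpha k}\{T_k(y)+(\tanh\alpha)\,yU_{k-1}(y)\},\\ \tilde s_k(z)&=s_k(z)+e^{-\alpha(k+1)}(z-1)U_{k-1}(y),\end{aligned}\tag{2.2}$$

since the two sides have the same recurrence and initial values. We also use the identities

$$U_{k-1}=\sum_{i=0}^{k-1}T_{|k-1-2i|},\qquad yU_{k-1}=\sum_{i=0}^{k-1}T_{|k-2i|}.\tag{2.3}$$

Put

$$\theta=\operatorname{arccosh}(1/\mu),\qquad L=\tfrac12\log N.$$

Young's parameter is $\omega_b=2/(1+(1-\mu^2)^{1/2})=1+e^{-2\theta}$. For $1<\omega\le\omega_b$, define $\beta\ge0$ and $S_\omega$ by

$$\cosh\beta=\mu\cosh\alpha,\qquad S_\omega=e^{-2(\alpha-\beta)}.\tag{2.4}$$

Thus $S_\omega$ is the spectral radius of $\mathcal L_\omega$ when that of $B$ is $\mu$. We have $\alpha-\beta=R(\beta)$, where

$$R(h)=\operatorname{arccosh}(\mu^{-1}\cosh h)-h,\qquad h\ge0.$$

Since $R'=\tanh h/\tanh(h+R)-1$,

$$R(0)=\theta,\qquad -1\le R'\le0.\tag{2.5}$$

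Moreover,

$$\theta^2\le R(h)\{R(h)+2h\}\le\cosh^2h\,\sinh^2\theta.\tag{2.6}$$

The first inequality holds because $\log\cosh\sqrt t$ is concave and vanishes at $0$, and so is subadditive. The second holds because $\sinh^2t-t^2$ is increasing.

Finally, let $\nu_i=d_i/\sum_jd_j$ and $\|x\|_p=(\sum\nu_i|x_i|^p)^{1/p}$ for complex vectors $x$. The matrix $B$ is self-adjoint for $p=2$. By (1.3), $\|x\|_p\le\|x\|_\infty\le N^{1/p}\|x\|_p$, so every matrix $X$ satisfies

$$\|X\|_\infty\le N^{1/p}\|X\|_p.\tag{2.7}$$

## 3. Maximum Norms of the SOR Method

Taking $p=2$ in (2.7) gives a bound of roughly $N^{1/2}S_\omega^m$. We shall show that the factor $N^{1/2}$ need only multiply the smaller quantity $(\omega-1)^m$. To do so, we use a contour integral with a different $p$ at each point of the contour. Write

$$[v,x]=\sum_i\nu_iv_i\bar x_i|x_i|^{p-2}.$$

**Lemma 3.1.** *Let $A\in\mathcal A(\mu,N)$ and $P=\pm B/\mu$. Let $0\le\beta\le1$, $0\le\sigma<1$, and $p=2/(1-\sigma)$. The formula*

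$$\xi^2=\sigma\sinh\sigma\beta\,\cosh\sigma\beta\,\coth\beta-\sinh^2\sigma\beta,\tag{3.1}$$

*with $\xi=\sigma$ when $\beta=0$, defines a number $\xi\in[0,\sigma]$. If $|\cos\psi|=\xi$, then, for every $x$,*

$$\operatorname{Re}\{e^{i\psi}[Px,x]\}\le\frac{(\sinh^2\sigma\beta+\xi^2)^{1/2}}{\cosh\beta}\,\|x\|_p^p.\tag{3.2}$$

*Proof.* The right side of (3.1) is nonnegative because $\sigma\coth\sigma\beta\ge1/\beta\ge\tanh\beta$ when $\sigma\beta>0$.

Regard $\sinh^2\sigma u$ as a function of $\cosh^2u$. Its derivative is $\sigma\sinh2\sigma u/\sinh2u$, which is nonincreasing for $u\ge0$ and starts at $\sigma^2$. The function therefore lies below its tangent at $u=\beta$. If $\Lambda$ denotes the fraction in (3.2), this tangent has slope $\Lambda^2$, and the inequality reads

$$\sinh^2\sigma u+\xi^2\le\Lambda^2\cosh^2u.\tag{3.3}$$

Setting $u=0$ gives $\xi\le\Lambda\le\sigma$.

Since $\nu_iP_{ij}=\nu_jP_{ji}$ and $P_{ii}=0$,

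$$[Px,x]=\sum_{i<j}\nu_iP_{ij}z_{ij},\qquad z_{ij}=x_j\bar x_i|x_i|^{p-2}+x_i\bar x_j|x_j|^{p-2}.$$

If $x_ix_j\ne0$, write $|x_i|^p=te^u$ and $|x_j|^p=te^{-u}$. Then $z_{ij}=2t\cosh(\sigma u+i\phi)$ for a real $\phi$. By the Cauchy–Schwarz inequality and (3.3),

$$|\operatorname{Re}(e^{i\psi}z_{ij})|\le2t(\sinh^2\sigma u+\xi^2)^{1/2}\le\Lambda(|x_i|^p+|x_j|^p).$$

If $x_ix_j=0$, then $z_{ij}=0$. Summing, and using $\sum_j|P_{ij}|\le1$, we obtain (3.2). □

**Theorem 3.2.** *If $A\in\mathcal A(\mu,N)$, $1<\omega\le\omega_b$, and the number $\beta$ in (2.4) is at most $1$, then, for $m\ge1$, both $\|\mathcal L_\omega^m\|_\infty$ and $\|\mathcal M_{\omega,m}\|_\infty$ are at most*

$$Cm^3\max\{S_\omega^{\,m-1/2},\ N^{1/2}(\omega-1)^{m-1/2}\}.\tag{3.4}$$

*Proof.* Let $P=B/\mu$ and $Y=B\cosh\alpha=P\cosh\beta$. By (2.2) and (2.3), it suffices to prove that, for $k\ge1$,

$$\|T_j(Y)\|_\infty\le33k^2\max\{e^{k\beta},N^{1/2}\},\qquad0\le j\le k.\tag{3.5}$$

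For $\beta=0$, this follows from (2.7) with $p=2$. Suppose that $\beta>0$, and consider the elliptical regions

$$\mathcal E_\sigma=\{\cosh w:|\operatorname{Re}w|\le\sigma\beta\},\qquad0\le\sigma\le1.$$

For $0<\sigma<1$, put $\psi=\arccos\xi$. The maximum of $\operatorname{Re}(e^{-i\psi}y)$ on $\mathcal E_\sigma$ is $(\sinh^2\sigma\beta+\xi^2)^{1/2}$. It is attained at $y_\sigma=\cosh(\sigma\beta+i\phi_\sigma)$, where $0\le\phi_\sigma\le\pi/2$ and

$$\sin^2\phi_\sigma=\frac{(1-\xi^2)\sinh^2\sigma\beta}{\sinh^2\sigma\beta+\xi^2}=\frac{\tanh\beta\,\sinh2\sigma\beta}{2\sigma}-\sinh^2\sigma\beta.$$

Since $t\coth t\le1+t^2/3$, the derivative of the last expression with respect to $\sigma$ is at most $(\frac23\beta\tanh\beta-1)\beta\sinh2\sigma\beta<0$. Hence $\phi_\sigma$ is monotone. The points $y_\sigma$ therefore form an arc in the first quadrant, of length at most $(1+\pi/2)\cosh1<4$, which joins $y_1=\cosh\beta$ to a point $y_0\in[0,1]$.

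Let $\delta=k^{-2}$. Form a path that runs vertically from $y_1+\delta$ to $y_1+\delta+i\delta$, then along the arc $y_\sigma+\delta+i\delta$, and then horizontally to $i\delta$. Assign $\sigma=1$ to the first segment and $\sigma=0$ to the last. At every point of this path,

$$\|(yI-Y)^{-1}\|_p\le\delta^{-1},\qquad p=2/(1-\sigma).\tag{3.6}$$

On the first segment, this holds because $\|Y\|_\infty\le\cosh\beta$. On the last, it holds because $Y$ is self-adjoint. On the arc, Lemma 3.1 and Hölder's inequality give

$$\delta\|x\|_p^p\le\operatorname{Re}\{e^{-i\psi}[(yI-Y)x,x]\}\le\|(yI-Y)x\|_p\|x\|_p^{p-1}.$$

Reflection in the two axes gives a closed contour of length at most $28$ which winds once around the spectrum of $Y$. The bound (3.6) holds on all of it, since Lemma 3.1 involves only $|\cos\psi|$.

Each point $y=\cosh w$ of the contour, with $\operatorname{Re}w\ge0$, is within $2\delta$ of its region $\mathcal E_\sigma$. Thus

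$$\cosh(\operatorname{Re}w)=\tfrac12(|y-1|+|y+1|)\le\cosh\sigma\beta+2\delta\le\cosh(\sigma\beta+2/k),$$

and $|T_j(y)|\le e^{2+k\sigma\beta}$. By (2.7) and (3.6), the integrand in Cauchy's formula for $T_j(Y)$ has maximum norm at most

$$e^2k^2(e^{k\beta})^\sigma(N^{1/2})^{1-\sigma}.$$

This proves (3.5). □

The factor $m^3$ matters when $\mu$ is near $1$ and only moderate accuracy is required. We now remove it for small $\beta$.

**Theorem 3.3.** *If $A\in\mathcal A(\mu,N)$, $1<\omega<\omega_b$, $0<\eta<1$, and $\beta\le\eta/8$, then, whenever $(1-\eta)(2m-1)\beta\ge L$,*

$$\|\mathcal M_{\omega,m}\|_\infty\le54\,\eta^{-3/2}\,\frac\alpha\beta\,S_\omega^{\,m-1/2}.\tag{3.7}$$

*Proof.* Let $k$ be $2m-1$ or $2m$, and let $P$ and $Y$ be as before. We shall show that

$$\|T_j(Y)\|_\infty\le9\eta^{-1/2}e^{k\beta-\eta(k-j)\beta/4},\qquad0\le j\le k.\tag{3.8}$$

Given (3.8), we sum a geometric series in (2.3) and find that

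$$\|s_k(B)\|_\infty\le9\eta^{-1/2}\Big\{1+\Big(1+\frac4{\eta\beta}\Big)\tanh\alpha\Big\}e^{-(\alpha-\beta)k}.$$

The expression in braces is at most $6\alpha/(\eta\beta)$, so (3.7) follows.

We first estimate exponentials. Let $\tau=|\tau|e^{i\psi}$ with $0<|\psi|\le\pi/2$, and put $\gamma=1-\cos\psi$. Lemma 3.1, applied with $0$ in place of $\beta$ and with $\sigma=\cos\psi$, gives $\operatorname{Re}[\tau(P-I)x,x]\le0$ for $p=2/\gamma$. Hence $\|e^{t\tau(P-I)}x\|_p$ is nonincreasing in $t$. The same is true for $-P$. By (2.7), and by continuity when $\psi=0$,

$$\|e^{\tau(\pm P-I)}\|_\infty\le e^{\gamma L}.\tag{3.9}$$

Next we express $T_j$ by exponentials. The case $j=0$ of (3.8) is trivial, so let $j\ge1$. Put $\varphi(y)=\sinh(j\operatorname{arccosh}y)$ for $y\ge1$, and $\varphi(y)=0$ for $y<1$. For real $y$,

$$|T_j(y)-\varphi(y)-(-1)^j\varphi(-y)|\le1.\tag{3.10}$$

Integration by parts shows that the Laplace transform of $\varphi$ is $jK_j(\tau)/\tau$, where $K_j(\tau)=\int_0^\infty e^{-\tau\cosh w}\cosh jw\,dw$ is the modified Bessel function. Let $n=j-\frac12$, and let $\langle\cdot\rangle$ denote the mean with respect to the density $e^{-t}t^n/\Gamma(n+1)$ on $t>0$. A classical formula (Watson [15, §7.3]) states that

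$$K_j(\tau)=\Big(\frac\pi{2\tau}\Big)^{1/2}e^{-\tau}M(\tau),\qquad M(\tau)=\Big\langle\Big(1+\frac t{2\tau}\Big)^n\Big\rangle,\qquad|\arg\tau|<\pi.$$

Put $r=n/\sinh\beta$. Since $M$ is bounded for $|\tau|\ge r$, the Laplace inversion integral on $\operatorname{Re}\tau=r$ converges absolutely. We may move it to the path $\mathcal C$ consisting of the right half of the circle $|\tau|=r$ and the two imaginary rays $|\tau|\ge r$. As $Y$ is diagonalizable with real eigenvalues,

$$\varphi(\pm Y)=\frac j{2\pi i}\Big(\frac\pi2\Big)^{1/2}\int_{\mathcal C}M(\tau)\,e^{\tau(\pm Y-I)}\,\tau^{-3/2}\,d\tau.\tag{3.11}$$

We now estimate $M$. Let $\zeta=t/(2r)$ and $q=(1+e^\beta)/2$. We have $1+\zeta\le q\exp((1+\zeta)/q-1)$ and $1-n/(2rq)=qe^{-\beta}$. Since $q\ge e^{\beta/2}$, it follows that

$$M(r)\le q^ne^{-n\tanh(\beta/2)}(qe^{-\beta})^{-n-1}\le e^{j\beta-r(\cosh\beta-1)}.\tag{3.12}$$

For $l\le j$, the inequality of the arithmetic and geometric means gives $\langle t^{2l}\rangle=(n+1)\cdots(n+2l)\le(2j)^{2l}$. Thus $\langle(1+3\zeta^2)^j\rangle\le(1+3j^2/r^2)^j$, and Jensen's inequality gives

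$$\langle(1+3\zeta^2)^{n/2}\rangle\le(1+3j^2/r^2)^{n/2}\le e^{4j\beta^2}.\tag{3.13}$$

Furthermore, $|1+\zeta e^{-i\psi}|^2=(1+\zeta)^2-2\gamma\zeta$, so

$$\log|1+\zeta e^{-i\psi}|\le\log(1+\zeta)-\frac{\gamma\zeta}{(1+\zeta)^2}\le(1-\gamma)\log(1+\zeta)+\frac\gamma2\log(1+3\zeta^2).$$

The last step follows by differentiation in $\zeta$, since $(\zeta+3)(1+3\zeta^2)\le3(1+\zeta)^3$. By Hölder's inequality and (3.13), on the semicircle,

$$|M(\tau)|\le M(r)^{1-\gamma}e^{4j\beta^2\gamma}.$$

On the rays, where $\gamma=1$, the same bound follows directly from (3.13).

We combine this bound with (3.9), (3.12), and the identity $\pm Y-I=(\cosh\beta-1)I+(\cosh\beta)(\pm P-I)$. On all of $\mathcal C$,

$$\begin{aligned}\log\|M(\tau)e^{\tau(\pm Y-I)}\|_\infty&\le(1-\gamma)j\beta+\gamma(L+4j\beta^2)\\&\le k\beta-\tfrac14\eta(k-j)\beta-\tfrac14\eta k\beta\gamma,\end{aligned}$$

because $L+4j\beta^2\le(1-\eta/2)k\beta$. Also, $jr^{-1/2}\le2(k\beta)^{1/2}$ and $\gamma\ge4\psi^2/\pi^2$. Hence (3.11) gives

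$$\begin{aligned}\|\varphi(\pm Y)\|_\infty&\le0.4(k\beta)^{1/2}\Big\{\frac{\pi^{3/2}}{(\eta k\beta)^{1/2}}+4e^{-\eta k\beta/4}\Big\}e^{k\beta-\eta(k-j)\beta/4}\\&\le4\eta^{-1/2}e^{k\beta-\eta(k-j)\beta/4}.\end{aligned}$$

By (2.7) with $p=2$, the remainder in (3.10) contributes at most $e^L\le e^{(1-\eta)k\beta}$. This proves (3.8). □

The estimates of $s_k(B)$ in these proofs do not use the block form (1.1). For any symmetric matrix with positive diagonal satisfying (1.3), they apply to the second-order Richardson method, whose error matrix after $k$ steps is $s_k(B)$.

## 4. Lower Bounds for Local Methods

Distances between indices are measured in the graph of $A$. Consider any rule that produces an approximation $\hat x$ from $A$, $f$, and $x^{(0)}$. We call it a *local method of range $k$* if, for $x^{(0)}=0$ and each $i$, the value $\hat x_i$ is the same for all $f$ that vanish at every index at distance less than $k$ from $i$. The rule may be nonlinear and may use $A$ in any way.

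Any $k$ half-sweeps of (2.1) have range $k$, even with parameters that vary with the step and the component. So do $k$ steps of the Chebyshev method, the conjugate gradient method, or any other Krylov method with a diagonal preconditioner. Multigrid methods and sweeps in an ordering with long dependency chains do not have small range, and our bounds do not restrict them.

**Theorem 4.1.** *If $0<h\le1$ and $k\ge1$, then there is a matrix $A$ of the form (1.1), with unit diagonal, order at most $2k^2e^{2hk}$, and at most $14$ nonzero entries in each row, which has the following properties. The matrix $B$ is nonnegative with all row sums equal to $\mu$. For every local method of range $k$, there is an $f\ne0$ such that, with $x^{(0)}=0$,*

$$\|\hat x-x\|_\infty\ge e^{-kR(h)}\|x^{(0)}-x\|_\infty.\tag{4.1}$$

*For every polynomial $q$ of degree $k$ with leading coefficient $q_k$, some row in the second block of $q(B)$ has absolute sum at least*

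$$|q_k|\,\mu^k\Big(\frac{e^h}{2\cosh h}\Big)^{k-1}.\tag{4.2}$$

*Proof.* Let $w_{-1}=w_k=0$, $w_0=1$, and $w_j=\lceil e^{2h}w_{j-1}\rceil$ for $0<j<k$. Arrange the indices in levels $0,\dots,k$, with $n_j=w_{j-1}+w_j$ indices in level $j$. Since $w_j\le(j+1)e^{2hj}$, their total number is at most $2k^2e^{2hk}$. Call the single index in level $0$ the root, and put the even levels in the second block.

To connect levels $j$ and $j+1$, divide an interval of length $w_j$ once into $n_j$ equal parts and once into $n_{j+1}$ equal parts. The entry of a symmetric matrix $P$ joining two indices is the length of the overlap of their parts. Since $\frac12\le n_{j+1}/n_j\le9$, an index has at most $10+3$ neighbors. An index in level $j$ has total weight $p_j=w_j/n_j$ toward level $j+1$ and $1-p_j$ toward level $j-1$. Here $p_0=1$, and $p_j\ge p_*=e^h/(2\cosh h)$ for $j<k$. Set $A=I-\mu P$.

Let $u$ take the value $u_j$ on level $j$, where $u_0=1$, $u_1=1/\mu$, and

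$$u_j=\mu\{p_ju_{j+1}+(1-p_j)u_{j-1}\},\qquad0<j<k.$$

Then $Au$ vanishes outside level $k$. The definition of $R=R(h)$ says that

$$p_*e^R+(1-p_*)e^{-R}=1/\mu.$$

We claim that the ratios $t_j=u_{j+1}/u_j$ lie in $[1,e^R]$. This is true for $j=0$. If it is true for $j-1$, then the equation

$$p_jt_j+(1-p_j)/t_{j-1}=1/\mu$$

forces $t_j>1$. It also forces $t_j\le e^R$, since otherwise its left side would exceed $p_je^R+(1-p_j)e^{-R}\ge1/\mu$. Thus $\|u\|_\infty\le e^{kR}$.

The method returns the same value at the root for $f=Au$ and for $f=-Au$. In one of the two cases, its error there is at least $1$. This proves (4.1).

Finally, apply $q(B)$ to the indicator vector of level $k$. Only the leading term reaches the root, where the value is $q_k\mu^kp_0\cdots p_{k-1}$. This proves (4.2). □

## 5. The Number of Iterations

Let $0<\varepsilon\le\frac12$ and $E=\log(1/\varepsilon)$. Let $k_{\min}$ be the least range of a local method which, for all $A\in\mathcal A(\mu,N)$, $f$, and $x^{(0)}$, reduces the maximum norm of the error by the factor $\varepsilon$. Let $k_{\rm SOR}$ be the least value of $2m$ for which a single $\omega\in[1,\omega_b]$ gives $\|\mathcal M_{\omega,m}\|_\infty\le\varepsilon$ on the whole class. Clearly, $k_{\min}\le k_{\rm SOR}$. The lower bounds below use only the matrices of Theorem 4.1, so they remain true for sparse matrices with unit diagonal.

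Let $\bar k$ be the positive root of

$$\mu\cosh\frac{L+E}{\bar k}=\cosh\frac L{\bar k}.\tag{5.1}$$

It is unique because $\cosh((L+E)t)/\cosh(Lt)$ increases from $1$ to $\infty$.

**Theorem 5.1.** *If $\bar k\ge2$ and $2\bar k^2<N\le e^{2\bar k}$, then*

$$\frac{\bar k}{1+\log(2\bar k^2)/(2E)}\le k_{\min}\le k_{\rm SOR}\le\bar k\Big(1+\frac{C\log\bar k}E\Big)+3.\tag{5.2}$$

*The upper bound is achieved, with or without the special first half-sweep, by*

$$\omega=1+(\varepsilon^2/N)^{1/\bar k}.\tag{5.3}$$

*In particular, for fixed $\mu$, both $k_{\min}$ and $k_{\rm SOR}$ are $\bar k+O(\log\bar k)$.*

*Proof.* For (5.3), we have $\alpha=(L+E)/\bar k$, $\beta=L/\bar k\le1$, and $R(\beta)=E/\bar k$. Given $C_1\ge1$, take the least $m$ with

$$2m-1\ge\bar k\,(1+C_1E^{-1}\log\bar k).$$

Then $m\le4C_1\bar k^2$, and the first term in (3.4) is the larger. The norms are therefore at most $Cm^3\bar k^{-C_1}\varepsilon$. This is at most $\varepsilon$ when $C_1$ is a large absolute constant.

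For the lower bound, we may suppose that $k=k_{\min}\le\bar k$. Put $\ell=\frac12\log(2\bar k^2)$ and $h=(L-\ell)/\bar k$. The matrix of Theorem 4.1 then has order at most $N$. By (4.1) and (2.5),

$$E\le kR(h)\le k\{R(\beta)+\ell/\bar k\}=k(E+\ell)/\bar k.$$

The last assertion follows because $E/\bar k=\alpha-\beta\ge\log(1/\mu)$. □

We now allow $E$ to be small compared with $\log\bar k$. Put

$$Q=\frac{\{E(E+2L)\}^{1/2}}\theta=\frac{\{\log(1/\varepsilon)\,\log(N/\varepsilon)\}^{1/2}}\theta.$$

**Theorem 5.2.** *If $\mu\ge\frac12$, then $k_{\rm SOR}\le C\min\{Q,E/\theta^2\}$. If also $N\ge(2Q)^3$, then $k_{\min}\ge c\min\{Q,E/\theta^2\}$.*

*Proof.* Given $0<\eta<1$, $E'>0$, and $L'\ge L/(1-\eta)$, put

$$k_0=\{E'(E'+2L')\}^{1/2}/\theta,\qquad\beta=L'/k_0,$$

and determine $\omega$ from (2.4). By (2.6), $k_0R(\beta)\ge E'$. By (2.5), $\alpha/\beta\le1+\theta/\beta\le2+E'/L'$. Hence, if $\beta\le\eta/8$ and $2m-1\ge k_0$, Theorem 3.3 gives

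$$\|\mathcal M_{\omega,m}\|_\infty\le54\eta^{-3/2}(2+E'/L')\,e^{-E'}.\tag{5.4}$$

Take $\eta=\frac12$, $E'=10E$, and $L'=2L+E'$. Then $k_0\le18Q$, and the right side of (5.4) is at most $459\varepsilon^{10}\le\varepsilon$. Thus $k_{\rm SOR}\le CQ$ if $\beta\le1/16$.

The choice $\omega=1$ gives the norm bound $\mu^{2m-1}$, and $\log(1/\mu)\ge\theta^2/3$. Therefore $k_{\rm SOR}\le CE/\theta^2$ in all cases. If $\beta>1/16$, then $k_0\theta^2\ge2E'\beta>E$, so $E/\theta^2\le18Q$. This completes the upper bound.

Now let $k=k_{\min}$. Whenever $0<h\le1$ and $2k^2e^{2hk}\le N$, (4.1) and (2.6) give

$$k^2\cosh^2h\,\sinh^2\theta\ge E(E+2hk).\tag{5.5}$$

We may suppose that $k\le Q$, so that $2k^2\le N^{2/3}$. Take $h=\min\{1,L/(3k)\}$. Then (5.5) gives $k\ge cE/\theta^2$ if $h=1$, and $k\ge cQ$ otherwise. □

For comparison, define $k_b$ in the same way as $k_{\rm SOR}$, but with $\omega=\omega_b$. Let $k_{\rm Cheb}$ be the least $k$ for which the Chebyshev error matrix $T_k(B/\mu)/T_k(1/\mu)$ has maximum norm at most $\varepsilon$ on the whole class.

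**Theorem 5.3.** *Let $K=\log(1/\varepsilon)/(1-\mu)$. If $\mu\to1$ and $\varepsilon\to0$, with $\log K=o(\log N)$ and $\log N=o(K)$, then*

$$k_{\min}\sim k_{\rm SOR}\sim\frac{\{\log(1/\varepsilon)\,\log(N/\varepsilon)\}^{1/2}}{(2-2\mu)^{1/2}},\tag{5.6}$$

$$k_b\sim k_{\rm Cheb}\sim\frac{\frac12\{\log(1/\varepsilon)+\log(N/\varepsilon)\}}{(2-2\mu)^{1/2}}.\tag{5.7}$$

*Proof.* We have $\theta^2\sim2-2\mu$ and $\theta^2L/E\to0$. Fix a small $\eta>0$.

In (5.4), take $E'=(1+\eta)E$ and $L'=L/(1-\eta)+\eta E$. Then $\beta^2\le\theta^2L'/(2E')\to0$. The right side of (5.4) is at most $216\eta^{-5/2}\varepsilon^{1+\eta}$, which is eventually less than $\varepsilon$. Hence $k_{\rm SOR}\le k_0+3\le(1+C\eta)Q$ eventually.

Let $k=k_{\min}$. By Theorem 5.2, $\ell=\frac12\log(2k^2)=o(L)$. Use (5.5) with

$$h=\min\{\eta,(L-\ell)/k\}.\tag{5.8}$$

If $h=\eta$, then $k\ge c\eta E/\theta^2$. This eventually contradicts the upper bound, since $(\theta^2Q/E)^2=\theta^2(1+2L/E)\to0$. Thus $hk=L-\ell$, and (5.5) gives $k\ge(1-o(1))Q/\cosh\eta$. Letting $\eta\to0$ proves (5.6).

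For (5.7), let $q$ be either the Chebyshev error polynomial of degree $k$ or $s_k$ with $\omega=\omega_b$. By (2.2) and (2.7) with $p=2$,

$$\|q(B)\|_\infty\le2(1+k\theta)e^{L-k\theta}.\tag{5.9}$$

Both counts are therefore at most $(1+o(1))(L+E)/\theta$.

Now let $k$ be either count. Again $\ell=\frac12\log(2k^2)=o(L)$, and we choose $h$ by (5.8). In both cases, $q_k\mu^k\ge2^{k-1}e^{-k\theta}$. Since $\cosh h\le e^{h^2/2}$, (4.2) gives

$$\varepsilon\ge\exp\{-k\theta+(k-1)h(1-h/2)\}.$$

If $h=\eta$, the right side is eventually at least $e^{-\theta}$, which is impossible. Hence $k\theta\ge E+(1-\eta)(L-\ell)-\eta$, and (5.7) follows. □

When $\log N$ is much larger than $\log(1/\varepsilon)$, the ratio of (5.7) to (5.6) is asymptotic to $\frac12\{\log N/\log(1/\varepsilon)\}^{1/2}$.

## 6. The Model Problem

The loss at $\omega_b$ is not confined to the matrices of Section 4. Let $A$ be the five-point Dirichlet Laplacian on the points $(i,j)$, $1\le i,j\le n-1$, in red-black order. In this section, $\mu=\cos(\pi/n)$ is the spectral radius of $B$, and $\omega_b$ is the corresponding parameter. Let $m(\omega)$ be the least $m$ for which $\|\mathcal M_{\omega,m}\|_\infty\le\frac12$.

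**Theorem 6.1.** *If $n$ is sufficiently large, then*

$$cn(\log n)^{1/2}\le\min_{0<\omega<2}m(\omega)\le Cn(\log n)^{1/2},$$

$$cn\log n\le m(\omega_b)\le Cn\log n.$$

*Proof.* Let $w_{ij}=\cos(\pi(2i-n)/(4n))$ and $W=\operatorname{diag}(w)$. Then $2^{-1/2}\le w_{ij}\le1$ and $Bw\le\mu'w$, where $\mu'=\cos^2(\pi/(4n))$. Hence $WAW\in\mathcal A(\mu',2n^2)$. Its error matrix is $W^{-1}\mathcal M_{\omega,m}W$, so Theorem 5.2 with $\varepsilon=\frac13$ gives the first upper bound. The second follows from (5.9) with $N=n^2$, since that estimate uses only the spectral radius of $B$, and $\theta\sim\pi/n$.

For the lower bounds, let $k=2m(\omega)$. We may suppose that $k\le n\log n$. Also $k\ge n/3$, since otherwise a central row in the second block of $s_k(B)$ would sum to $s_k(1)=1$. As $k$ is even, $s_k(B)$ is block diagonal, and its second block has the eigenvalue $s_k(\mu)$. Thus $s_k(\mu)\le\frac12$.

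If $\omega\le1$, the recurrence gives $s_k(\mu)\ge\mu^k$, which forces $k\ge cn^2$. Hence $\omega>1$. If $\omega\le\omega_b$, then (2.2) gives $s_k(\mu)\ge e^{-(\alpha-\beta)k}$, while concavity gives

$$\log(1/\mu)=\int_\beta^\alpha\tanh t\,dt\ge\tfrac12(\alpha-\beta)\tanh\alpha.$$

Therefore $k\ge cn^2\tanh\alpha$. This also holds for $\omega>\omega_b$, since then $\alpha<\theta$ and $k\ge n/3$. Consequently,

$$\alpha=O(n^{-1}\log n),\qquad k\ge cn^2\alpha.\tag{6.1}$$

We next use oscillatory eigenvectors. Let $l=\lfloor n/2\rfloor$ and

$$u_p(i,j)=\sin(pi\pi/n)\sin(lj\pi/n),\qquad1\le p\le n/4.$$

By (2.2), $X=e^{\alpha k}s_k(B)$ satisfies $Xu_p=\chi_pu_p$, where

$$\chi_p=\cos(k\phi(p\pi/n))+O(\alpha),\qquad\phi(t)=\arccos\{\tfrac12\cosh\alpha\,(\cos t+\cos(l\pi/n))\}.$$

As $n\to\infty$, $\phi''(t)$ tends uniformly on $[0,\pi/4]$ to the positive function $3\cos t\,(4-\cos^2t)^{-3/2}$.

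Van der Corput's estimate [13, Theorem 5.9] states that an exponential sum over at most $n$ consecutive integers is $O(n\lambda^{1/2}+\lambda^{-1/2})$ if the second derivative of its phase lies between $\lambda$ and $C\lambda$. We apply it with $\lambda$ of order $k/n^2$. Uniformly in real $t$, for $k'=k$ and $k'=2k$,

$$\sum_{p\le n/4}\cos(k'\phi(p\pi/n)+pt)=O((n\log n)^{1/2}).\tag{6.2}$$

Choose $i_0\in\{1,2\}$ so that $(i_0,1)$ is in the second block, and put

$$v=\sum_{p\le n/4}\chi_p\sin(pi_0\pi/n)\,u_p.$$

By (6.1) and (6.2), $\|v\|_\infty=O((n\log n)^{1/2})$. Since $\chi_p^2=\frac12+\frac12\cos(2k\phi(p\pi/n))+O(\alpha)$, the same estimates give

$$(Xv)(i_0,1)=\sin(l\pi/n)\sum_{p\le n/4}\chi_p^2\sin^2(pi_0\pi/n)\ge cn.$$

Hence $\frac12\ge\|\mathcal M_{\omega,m(\omega)}\|_\infty\ge ce^{-\alpha k}(n/\log n)^{1/2}$, so that $\alpha k\ge\frac13\log n$ for large $n$. Together with (6.1), this gives $k^2\ge cn^2\log n$. For $\omega=\omega_b$, we have $\alpha=\theta\sim\pi/n$, and it gives $k\ge cn\log n$. □

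Two cases of the general problem remain open. When $N>e^{2\bar k}$, and when $\mu\to1$ with $\varepsilon$ fixed, we have only the order of the number of iterations, under the hypotheses of Theorem 5.2. Whether SOR also attains the best constant in those cases is not decided here.
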